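\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts, amssymb}

\def\E{{\mathbb E}\,}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\SS{{\mathcal S}}
\def\PP{{\mathcal P}}
\def\MM{{\mathcal M}}
\def\FF{{\mathcal F}}
\def\TT{{\mathcal T}}
\def\ZZ{{\mathcal Z}}
\def\one{{\mathbf 1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{proof}[1][] {\noindent {\bf Proof#1:} }{\hspace*{\fill}$\square$\medskip\par}

\title{Converse theorems for the maximum\\ of a random assignment process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\MM_n$ be the maximum of the assignment process on an $n\times n$ matrix of i.i.d.\ entries with tail quantile function $g$. Assume that the entries are unbounded above and that $\E\MM_n$ is finite for large $n$. We prove that $\E\MM_n/(n\,g(1/n))$ has a finite limit if and only if $g$ is regularly varying at zero with index in $(-1,0]$. In particular, the slow variation condition of Lifshits and Tadevosian is necessary for their asymptotics. We also characterize the Gumbel domain of attraction by the second term of $\E\MM_n$, and determine when the expected sum of the row maxima is equivalent to $\E\MM_n$.
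\end{abstract}

\section{Introduction}

Let $X_{ij}$, $1\le i,j\le n$, be independent copies of a random variable $X$ with distribution $\PP$. The \textit{random assignment process} is the family of sums
\[
   S(\pi)=\sum_{i=1}^n X_{i\pi(i)},\qquad \pi\in\SS_n,
\]
indexed by the permutations of $\{1,\dots,n\}$. Our subject is the relation between the expectation of $\MM_n:=\max_{\pi}S(\pi)$ and the tail quantile function
\[
   g(p):=\inf\{r:\P(X\ge r)\le p\},\qquad 0<p<1.
\]

The classical version of the problem concerns the minimum for nonnegative entries. Aldous \cite{Ald92,Ald01} proved the $\zeta(2)$ limit predicted by M\'ezard and Parisi \cite{MP}. W\"astlund \cite{Was} and Larsson \cite{Lar} treated costs whose distribution function behaves like a power at zero.

For unbounded entries, estimates in terms of quantiles go back to Frenk, van Houweninge and Rinnooy Kan \cite{FHR}. Mordant and Segers \cite{MS} found the main term of $\E\MM_n$ for Gaussian entries. Lifshits and Tadevosian \cite{LT} proved that
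\begin{equation}\label{LT}
   \E\MM_n=n\,g(1/n)\,(1+o(1))
\end{equation}
if $\E|X|<\infty$, $g(0+)=\infty$ and $g$ is slowly varying at zero. Under the same conditions on $g$, Moskalenko \cite{Mos} extended \eqref{LT} to rectangular matrices and to convergence in probability. Cheng et al.\ \cite{CLTX} obtained first order results for other combinatorial structures with symmetric weights.

The proofs in \cite{LT,Mos} place $\MM_n$ between the value of a greedy permutation and the sum of the row maxima. For exponential entries, these bounds confine $\E\MM_n/n-\log n$ asymptotically to $[\gamma-1,\gamma]$, where $\gamma=0.577\ldots$ is Euler's constant. For $g(p)=p^{-\rho}$, they confine the ratio
\[
   Q_n:=\frac{\E\MM_n}{n\,g(1/n)}
\]
asymptotically to $[\Gamma(1-\rho)/(1+\rho),\,\Gamma(1-\rho)]$. This interval contains $1$ for small $\rho>0$, so the two bounds do not even rule out \eqref{LT} for Pareto tails.
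\medskip

Here we replace the sufficient condition of \cite{LT} by necessary and sufficient ones. Throughout the paper we assume only that
\begin{equation}\label{A}
   \E X^+<\infty,\qquad \E (X^-)^\beta<\infty\quad\textrm{for some }\beta>0.
\end{equation}
As shown in Section \ref{ss:lower}, this holds exactly when $\E\MM_n$ is finite for all large $n$. Put $I(p):=\int_0^p g(s)\,ds$, and let $M_n$ be the maximum of $n$ independent copies of $X$.

Let $\xi,\xi'$ be independent standard exponential variables. Denote by $\ZZ$ the class of variables $Z=z(\xi,\xi')$, with $z\ge0$ nondecreasing in each argument, such that
\[
   \E(Z\,|\,\xi)=\xi,\qquad \E(Z\,|\,\xi')=\xi'.
\]
For example, $\xi\xi'\in\ZZ$. Define
\[
   C(\rho):=\frac1{1-\rho}\,\sup_{Z\in\ZZ}\E Z^{1-\rho},\qquad 0\le\rho<1.
\]
We will see that $C$ is an increasing homeomorphism of $[0,1)$ onto $[1,\infty)$. Our main theorem describes all cases in which $Q_n$ has a limit, finite or not.

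\begin{thm}\label{t:first}
Assume \eqref{A} and $g(0+)=\infty$.

a) Let $0\le\rho<1$. Then $Q_n\to C(\rho)$ if and only if $g$ is regularly varying at zero with index $-\rho$.

b) $Q_n\to\infty$ if and only if $I$ is slowly varying at zero. In this case $\E\MM_n=n^2I(1/n)\,(1+o(1))$.

c) If $\limsup_{n} Q_n\le1$, then $g$ is slowly varying at zero, and hence $Q_n\to1$.
\end{thm}

Thus \eqref{LT} is equivalent to slow variation of $g$, and already the upper bound in \eqref{LT} forces it. There is a similar equivalence for the second term.

\begin{thm}\label{t:second}
Assume \eqref{A}, and let $\ell$ be a positive function, slowly varying at zero. Then
\begin{equation}\label{second}
   \E\MM_n=n\,g(1/n)+(2\gamma-1)\,n\,\ell(1/n)\,(1+o(1)),\qquad\textrm{as }n\to\infty,
\end{equation}
if and only if
\begin{equation}\label{Pi}
   \lim_{p\to0}\frac{g(xp)-g(p)}{\ell(p)}=-\log x\qquad\textrm{for all }x>0.
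\end{equation}
\end{thm}

By de Haan's criterion, \eqref{Pi} holds for some such $\ell$ exactly when $\PP$ is in the max-domain of attraction of the Gumbel law, see \cite[Theorem 1.1.6]{HF}. Our last theorem tells when the requirement to use distinct columns costs nothing to first order.

\begin{thm}\label{t:rows}
Assume \eqref{A} and $g(0+)=\infty$. Then $\E\MM_n=n\,\E M_n\,(1+o(1))$ if and only if one of the functions $g$, $I$ is slowly varying at zero.
\end{thm}

The converse implications are the main contribution, and we are not aware of earlier results of this kind for the assignment problem. Several ingredients come from elsewhere. The passage to the limit uses Aldous's objective method \cite{Ald92,Ald01}. Formula \eqref{cavity} below is a case of a theorem of Enriquez, Liu, M\'enard and Perchet \cite{ELMP}; we include a short proof for bipartite graphs. The splitting of each entry into two independent ones goes back to Walkup \cite{Wal}, and the greedy step is that of \cite{MS,LT}. The constant $2\gamma-1=\gamma-(1-\gamma)$ agrees with the coefficient $1-\gamma$ which Houdayer, Boutet de Monvel and Martin \cite[eq.\ (7)]{HBM} obtained by a formal expansion of the replica equations. For linear integral transforms, statements like Theorem \ref{t:first}a) are known as Mercerian theorems, the model being the Drasin--Shea theorem \cite[Chapter 5]{BGT}. Our limit equation is nonlinear, and we solve it by comparing a solution with its dilates, in the spirit of the sliding method \cite{BN}.
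\medskip

Section \ref{s:Phi} introduces the limit functional and studies the equations attached to it. Section \ref{s:limit} connects this functional with $\E\MM_n$. Theorems \ref{t:first} and \ref{t:second} are proved in Section \ref{s:quantile}, and Theorem \ref{t:rows} in Section \ref{s:rows}. We close with examples. The letter $K$ stands for constants which may change from line to line.

\section{The limit functional}\label{s:Phi}

\subsection{Basic properties}

\begin{prop}\label{p:Z}
There are constants $c_1,c_2>0$ such that, for all $Z\in\ZZ$ and $x>0$,
\begin{gather}
   c_1e^{-3x}\le\P(Z>x)\le c_2(1+x)^{-3/2},\label{tails}\\
   \E\min(Z,x)\le 1-e^{-x}-c_1x^2e^{-2x}.\label{gap}
\end{gather}
\end{prop}

\begin{proof}
By monotonicity, $s=\int_0^\infty z(s,t')e^{-t'}dt'\ge z(s,t)e^{-t}$ for almost all $s$ and all $t$. Hence $Z\le\xi e^{\xi'}$, and similarly $Z\le\xi'e^{\xi}$. It follows that $Z\le\max(\xi e^\xi,\xi'e^{\xi'})$ and
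\[
   \E Z^{3/2}\le\E\Big[Z\big((\xi e^\xi)^{1/2}+(\xi'e^{\xi'})^{1/2}\big)\Big]
   =2\,\E\big[\xi^{3/2}e^{\xi/2}\big]<\infty.
\]
This gives the upper bound in \eqref{tails}. The lower bound follows from the Jensen and H\"older inequalities:
\[
   e^{-x}=\E(\xi-x)^+\le\E(Z-x)^+\le(\E Z^{3/2})^{2/3}\,\P(Z>x)^{1/3}.
\]
Next, let $y=xe^{-x}<1$. Since $\E[Z-x;\,\xi>x]=e^{-x}$, we have
\begin{eqnarray*}
   \E(Z-x)^+-e^{-x}&\ge&\E[(x-Z)^+;\,\xi>x]\ \ge\ \E[x-Z;\,\xi>x,\ \xi'<y]\\
   &\ge&y\,\P(\xi'<y)-\E[\xi';\,\xi'<y]\ \ge\ \frac{y^2}{2e}.
\end{eqnarray*}
As $\E\min(Z,x)=1-\E(Z-x)^+$, this proves \eqref{gap}.
\end{proof}

Let $\FF$ be the class of nonincreasing functions $f:(0,\infty)\to(-\infty,+\infty]$ such that $f(x)\ge-K(1+x^{1/4})$ for some $K$. Let $\FF_0$ consist of those $f\in\FF$ which are integrable on $(0,1)$. For $f\in\FF$ put
\[
   \Phi(f):=\sup_{Z\in\ZZ}\E\int_0^Zf(x)\,dx=\sup_{Z\in\ZZ}\int_0^\infty f(x)\,\P(Z>x)\,dx.
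\]
The functional $\Phi$ is monotone. On $\FF_0$ it is finite and, since $\E Z=1$, it satisfies $\Phi(af+b)=a\Phi(f)+b$ for $a\ge0$, $b\in\R$. For $f,\tilde f\in\FF_0$, the bounds \eqref{tails} give
\begin{gather}
   |\Phi(\tilde f)-\Phi(f)|\le c_2\int_0^\infty|\tilde f(x)-f(x)|\,(1+x)^{-3/2}dx,\label{cont}\\
   \Phi(\tilde f)-\Phi(f)\ge c_1\int_0^\infty(\tilde f(x)-f(x))\,e^{-3x}dx\qquad\textrm{if }\tilde f\ge f.\label{strict}
\end{gather}
We write $f(t\,\cdot)$ for the function $x\mapsto f(tx)$. By \eqref{cont} and dominated convergence, $\Phi(f(t\,\cdot))$ is continuous in $t>0$ for $f\in\FF_0$.

Set $\kappa:=2\gamma-1$, and let $W$ be a random variable with density $\P(\xi\xi'>x)$, $x>0$. Then
\begin{equation}\label{W}
   \Phi(f)\ge\E f(W),\qquad \E W^s=(1+s)\,\Gamma(1+s)^2\quad(s>-1),\qquad \E\log W=-\kappa.
\end{equation}
The inequality $\kappa>0$ is essential in what follows. It allows us to fix, once and for all, a number $\eta\in(0,1/4]$ with $\E W^\eta<1$.

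\begin{prop}\label{p:values}
We have $\Phi(-\log x)=\kappa$ and $\Phi(x^{-\rho})=C(\rho)$ for $0\le\rho<1$. Moreover,
\begin{equation}\label{Cbounds}
   (1-\rho)\,\Gamma(1-\rho)^2\le C(\rho)\le\Gamma(1-\rho),
\end{equation}
and $C$ is an increasing homeomorphism of $[0,1)$ onto $[1,\infty)$.
\end{prop}

\begin{proof}
For $Z\in\ZZ$, the inequality $Z\log\frac{Z}{\xi\xi'}\ge Z-\xi\xi'$ gives
\[
   \E[Z\log Z]\ge\E[Z\log(\xi\xi')]=2\,\E[\xi\log\xi]=2(1-\gamma),
\]
with equality for $Z=\xi\xi'$. Therefore $\Phi(-\log x)=\sup_Z(1-\E[Z\log Z])=\kappa$.

The identity $\Phi(x^{-\rho})=C(\rho)$ is the definition of $C$. The bounds \eqref{Cbounds} follow from \eqref{W} and from Jensen's inequality $\E Z^{1-\rho}\le\E\xi^{1-\rho}$. The function $C$ is a supremum of convex functions, hence convex. Also $C(0)=1$ and $C(\rho)\ge\E W^{-\rho}\ge e^{\kappa\rho}>1$ for $\rho>0$. So $C$ is strictly increasing, and continuous on $(0,1)$. By \eqref{Cbounds} it is continuous at $0$ and tends to infinity at $1$.
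\end{proof}

\subsection{Rigidity}

\begin{prop}\label{p:liouville}
Let $f\in\FF$ satisfy $f(x)\ge-Kx^\eta$ for all $x$, and $\Phi(f(t\,\cdot))\le f(t)$ for almost all $t>0$. Then $f$ is constant.
\end{prop}

\begin{proof}
Let $\Pi_N$ be the product of $N$ independent copies of $W$. By \eqref{W}, $\E f(tW)\le f(t)$ for almost all $t$. Since each $\Pi_N$ has a density, we may iterate and get $\E f(t\Pi_N)\le f(t)$ for all $N$ and almost all $t$. Now $\Pi_N\to0$ almost surely and $\E\Pi_N^\eta\to0$. Fatou's lemma for the nonnegative variables $f(t\Pi_N)+K(t\Pi_N)^\eta$ yields $f(0+)\le f(t)$ for almost all $t$. As $f$ is nonincreasing, it is constant.
\end{proof}

\begin{prop}\label{p:slide}
Let $f\in\FF_0$ be continuous and let $0<u<1$.

a) Suppose that $f>0$, that $\Phi(f(t\,\cdot))=cf(t)$ for all $t>0$, and that $f(ux)/f(x)$ attains a global maximum or minimum $\lambda$ at $x=1$. Then $\lambda=u^{-\rho}$, where $0\le\rho<1$ and $C(\rho)=c$.

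b) Suppose that $\Phi(f(t\,\cdot))=f(t)+\kappa$ for all $t>0$, and that $f(ux)-f(x)$ attains a global maximum or minimum $\lambda$ at $x=1$. Then $\lambda=-\log u$.
\end{prop}

\begin{proof}
a) One of the functions $f(u\,\cdot)$ and $\lambda f$ dominates the other, while
\[
   \Phi(f(u\,\cdot))=cf(u)=c\lambda f(1)=\Phi(\lambda f).
\]
By \eqref{strict} they coincide. Write $\lambda=u^{-\rho}$ with $\rho\ge0$. The positive continuous function $x^\rho f(x)$ is invariant under $x\mapsto ux$, so it attains its maximum and its minimum. Integrability of $f$ at zero then forces $\rho<1$. If $t$ is a point of maximum, then $f(tx)\le f(t)x^{-\rho}$ for all $x$. Applying $\Phi$ gives $c\le C(\rho)$. A point of minimum gives $c\ge C(\rho)$.

b) In the same way, $f(u\,\cdot)$ and $f+\lambda$ are ordered and have the same value of $\Phi$, so they coincide. Write $\lambda=-\mu\log u$ with $\mu\ge0$. The function $f(x)+\mu\log x$ is invariant under $x\mapsto ux$. If $t$ is a point of maximum, then $f(tx)\le f(t)-\mu\log x$, and applying $\Phi$ gives $\kappa\le\mu\kappa$. A point of minimum gives $\kappa\ge\mu\kappa$. Hence $\mu=1$.
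\end{proof}

\section{Expected maximum under rescaling}\label{s:limit}

Put $A_n:=\E\MM_n/n$ and $h(x):=g(1-e^{-x})$. We may assume that $X_{ij}=h(\xi_{ij})$ with independent standard exponential $\xi_{ij}$. For a nonincreasing function $\varphi$ let
\[
   V_n(\varphi):=\frac1n\,\E\max_{\pi\in\SS_n}\sum_{i=1}^n\varphi(n\xi_{i\pi(i)}),
\]
so that $A_n=V_n(h(\cdot/n))$.

\subsection{Integrable weight functions}

\begin{prop}\label{p:core}
Let $\varphi_n,\varphi$ be nonnegative nonincreasing functions with $\varphi_n\to\varphi$ in $L^1(0,\infty)$. Then $V_n(\varphi_n)\to\Phi(\varphi)$. The same holds along any sequence of sizes tending to infinity.
\end{prop}

\begin{proof}
The density of $n\xi_{ij}$ is at most $1/n$, so $V_n$ is $1$-Lipschitz for the $L^1$ norm. So is $\Phi$. We may therefore assume that $\varphi_n=\varphi$ is continuous on $[0,\infty)$, strictly decreasing on an interval $[0,d]$, and zero on $[d,\infty)$. Put $L=\varphi(0)$. For $t\ge0$ let $\Lambda(t)$ be the length of $\{\varphi>t\}$, and let $\nu$ be the atomless measure on $(0,L]$ with $\nu(t,\infty)=\Lambda(t)$.

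Let $G_n$ be the bipartite graph in which row $i$ and column $j$ are joined when $n\xi_{ij}<d$, with weight $w_{ij}=\varphi(n\xi_{ij})$. Then $nV_n(\varphi)$ is the expected maximal weight of a matching in $G_n$. Let $\TT$ be the Galton--Watson tree with root $o$ in which the weights of the edges from each vertex to its children form a Poisson process of intensity $\nu$. By the usual Poisson approximation, the weighted ball of fixed radius $R$ around a given vertex of $G_n$ converges in total variation to the ball $B_R(o)$ of $\TT$.
\smallskip

\textit{Step 1: the tree.} Send the law of a variable $Y\in[0,L]$ to the law on $[0,L]$ with distribution function $\exp(-\E\Lambda(t+Y))$, $t\ge0$. This map is weakly continuous, so by Schauder's theorem it has a fixed point $F$:
\begin{equation}\label{RDE}
   F(t)=\exp(-\E\Lambda(t+Y)),\qquad t\ge0,\quad Y\sim F.
\end{equation}
Equivalently, $\max(0,\max_i(w_i-Y_i))\sim F$ if $(w_i)$ is a Poisson process of intensity $\nu$ with independent marks $Y_i\sim F$. By Kolmogorov's extension theorem, we can attach to the directed edges of $\TT$ messages $Y_{u\to v}$ satisfying
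\begin{equation}\label{rec}
   Y_{u\to v}=\max\Big(0,\ \max_{v'\sim u,\ v'\ne v}(w_{uv'}-Y_{v'\to u})\Big),
\end{equation}
in such a way that, given $B_R(o)$, the messages from depth $R$ to depth $R-1$ are i.i.d.\ with law $F$. (The extension produces the messages directed to the root, and \eqref{rec} determines the others.)

For a vertex $u$, form the list consisting of two zeros and the numbers $w_{uv}-Y_{v\to u}$, $v\sim u$. Let $2y_u$ be the sum of its two largest terms, and put
\[
   m_{uv}=m_{vu}:=\one\{w_{uv}>Y_{u\to v}+Y_{v\to u}\}.
\]
By \eqref{rec}, $m_{uv}=1$ means that the term of $v$ strictly exceeds all other terms in the list of $u$. Hence $\sum_vm_{uv}\le1$. Also
\[
   2y_u\ge w_{uv}-Y_{v\to u}+Y_{u\to v},\qquad\textrm{with equality if }m_{uv}=1.
\]
Adding the same inequality for $v$ gives $y_u+y_v\ge w_{uv}$. The positive terms in the list of $o$ are almost surely distinct, so $y_o=0$ unless $\sum_vm_{ov}=1$. Let $Y,Y'$ be independent with law $F$. The Mecke formula for Poisson processes and the symmetry between $Y$ and $Y'$ give
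\begin{eqnarray*}
   2\,\E y_o&=&\int\E[w-Y+Y';\,Y+Y'<w]\,\nu(dw)\\
   &=&\int w\,\P(Y+Y'<w)\,\nu(dw)\ =\ \E\sum_{v\sim o}w_{ov}m_{ov}.
\end{eqnarray*}

\textit{Step 2: the finite graph.} Let $u$ be a vertex of $G_n$ or $\TT$ whose ball $B_R(u)$ is a tree. Let the vertices at distance $R$ send i.i.d.\ messages with law $F$ towards $u$, and propagate them by \eqref{rec}. Denote by $m^R(u,v)$ and $y^R(u)$ the resulting averages of $m_{uv}$ and $y_u$ over these messages. If the ball is not a tree, set both to zero.

In $G_n$, the numbers $\min(m^R(u,v),m^R(v,u))$ form a fractional matching. As $G_n$ is bipartite, this is a convex combination of matchings. On the other hand, the weight of any matching is at most $\sum_uy^R(u)+\sum_{uv}(w_{uv}-y^R(u)-y^R(v))^+$, the last sum being over all edges. The degrees are uniformly integrable, so the convergence of balls yields
\begin{eqnarray*}
   \liminf_nV_n(\varphi)&\ge&\E\sum_{v\sim o}w_{ov}\min(m^R(o,v),m^R(v,o)),\\
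   \limsup_nV_n(\varphi)&\le&2\,\E y^R(o)+\E\sum_{v\sim o}(w_{ov}-y^R(o)-y^R(v))^+.
\end{eqnarray*}
In $\TT$, let $u$ be the root or one of its children, and let $R\ge2$. By the fixed point property, given $B_R(u)$, the messages sent towards $u$ from distance $R$ are i.i.d.\ with law $F$. Thus $m^R(u,v)$ and $y^R(u)$ are the conditional expectations of $m_{uv}$ and $y_u$ given $B_R(u)$. By martingale convergence they tend to $\E(m_{uv}|\TT)$ and $\E(y_u|\TT)$ as $R\to\infty$. Dominated convergence and Step 1 now give
\begin{equation}\label{cavity}
   \lim_nV_n(\varphi)=\int w\,\P(Y+Y'<w)\,\nu(dw)=\E\int_0^{\Lambda(Y+Y')}\varphi(x)\,dx.
\end{equation}

\textit{Step 3: identification.} Put $q(s)=\inf\{t\ge0:F(t)\ge e^{-s}\}$, $s_0=-\log F(0)$ and $\tau=q(\xi)+q(\xi')$. Then $\tau$ has the law of $Y+Y'$. Since $F$ is continuous on $[0,\infty)$, \eqref{RDE} gives $\E(\Lambda(\tau)|\xi)=-\log F(q(\xi))=\min(\xi,s_0)$. Both $q$ and $\Lambda$ are nonincreasing, so
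\[
   Z_*:=\Lambda(\tau)+e^{s_0}(\xi-s_0)^+(\xi'-s_0)^+
\]
belongs to $\ZZ$. When the second summand is nonzero, we have $\tau=0$ and $\Lambda(\tau)=d$. Hence the limit in \eqref{cavity} equals $\E\int_0^{Z_*}\varphi$. For every $Z\in\ZZ$,
\[
   \int_0^Z\varphi(x)\,dx\le\tau Z+\int_0^\infty(\varphi(x)-\tau)^+dx,
\]
with equality for $Z=Z_*$. Finally, $\E[\tau Z]=2\,\E[\xi q(\xi)]$ does not depend on $Z$. Thus $Z_*$ attains the supremum defining $\Phi(\varphi)$.
\end{proof}

\subsection{Lower bound}\label{ss:lower}

We first estimate the cost of extending a matching to a permutation. Fix $\delta\in(0,1)$. For each cell $e$ of the matrix we may write
\[
   X_e=\max(X'_e,X''_e),\qquad X'_e=h\Big(\frac{\zeta_e}{1-\delta}\Big),\quad X''_e=h\Big(\frac{\zeta'_e}{\delta}\Big),
\]
where all $\zeta_e,\zeta'_e$ are independent standard exponential variables.

\begin{prop}\label{p:complete}
Let $x_0>0$. There are $k_0$ and $K$, depending only on $\PP,\delta,x_0$, with the following property. Let $n>k_0$ and $b\in\R$. Let $\mathfrak m$ be a set of cells in distinct rows and columns which is determined by $(\zeta_e)$, avoids the first $k_0$ rows, and has $X'_e\ge b$ for all $e\in\mathfrak m$. Then
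\begin{eqnarray*}
   \E\MM_n&\ge&nb+\E\sum_{e\in\mathfrak m}(X'_e-b)-K(1+|b|)\\
   &&-\sum_{k=1}^n\E\Big[\Big(b-h\Big(\frac{\xi}{\delta k}\Big)\Big)^+;\ \frac{\xi}{\delta k}\le x_0\Big].
\end{eqnarray*}
\end{prop}

\begin{proof}
By \eqref{A}, $\P(X''_e<-r)=\P(X<-r)^\delta\le Kr^{-\beta\delta}$ for $r>0$. Take $k_0>1/(\beta\delta)$. The maximum of $k$ independent copies of $X''_e$ has the law of $h(\xi/(\delta k))$. For $k=k_0$ its negative part is integrable, that is,
\begin{equation}\label{negpart}
   \int_0^\infty h(x)^-e^{-\delta k_0x}dx<\infty.
\end{equation}
The optimal assignment value of a $k_0\times k_0$ block of $(X''_e)$ also has an integrable negative part. Indeed, it dominates the maximum of the $k_0$ independent sums along the cyclic diagonals, each of which has left tail $O(r^{-\beta\delta})$.

Condition on $(\zeta_e)$. The set $\mathfrak m$ leaves $m\ge k_0$ rows and columns free. Treat the free rows in turn, each time taking the largest $X''_e$ in a free column, until $k_0$ rows remain. Assign these optimally. The greedy steps produce entries distributed as $h(\xi/(\delta k))$, $k=m,\dots,k_0+1$, and the last block consists of entries not yet inspected. Therefore
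\[
   \E\MM_n\ge nb+\E\sum_{e\in\mathfrak m}(X'_e-b)-K(1+|b|)-\sum_{k=k_0+1}^n\E\Big(b-h\Big(\frac{\xi}{\delta k}\Big)\Big)^+.
\]
By \eqref{negpart}, the events $\{\xi/(\delta k)>x_0\}$ contribute to the last sum at most
\[
   \int_{x_0}^\infty(|b|+h(x)^-)\sum_{k>k_0}\delta k\,e^{-\delta kx}\,dx\le K(1+|b|).
\]
\end{proof}

Taking $\mathfrak m$ empty, and noting that $\E\MM_n^+\le n^2\E X^+$, we see that \eqref{A} makes $\E\MM_n$ finite for large $n$. Conversely, if $\E\MM_n$ is finite for some $n$, then \eqref{A} follows from $\MM_n\ge\sum_iX_{ii}$ and $\P(\MM_n<-nr)\ge\P(X<-r)^{n^2}$.
\medskip

Since we assume no regularity of $g$, we work with arbitrary rescalings. Let $p_j\to0$, $a_j>0$, $b_j\in\R$, and suppose that
\begin{equation}\label{resc}
   f_j(x):=\frac{g(xp_j)-b_j}{a_j}\to f(x)\in[-\infty,\infty]\qquad\textrm{for every }x>0.
\end{equation}
By Helly's theorem, this always holds along a subsequence. We use two conditions, required for large $j$, with constants $K$ and $p_0,\theta\in(0,1)$:
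\begin{gather}
   \frac{p_j(1+|b_j|)}{a_j}\to0,\qquad f_j(x)\ge-K(1+x^{1/4})\quad\textrm{for }x\le p_0/p_j;\tag{L}\\
   f_j(x)\le Kx^{-\theta}\quad\textrm{for }x\le1.\tag{U}
\end{gather}
Condition (L) implies $f\in\FF$, and both together imply $f\in\FF_0$.

Given $t>0$, put $n_j=\lfloor1/(tp_j)\rfloor$. By monotonicity,
\begin{equation}\label{gconv}
   \frac{g(1/n_j)-b_j}{a_j}\to f(t)\qquad\textrm{if $f$ is continuous at }t.
\end{equation}
Define also
\[
   \psi_j(x):=\frac{h(x/n_j)-b_j}{a_j}=f_j\Big(\frac{1-e^{-x/n_j}}{p_j}\Big),\qquad\psi(x):=f(tx).
\]
Then $(A_{n_j}-b_j)/a_j=V_{n_j}(\psi_j)$, and $\psi_j(x_j)\to\psi(x)$ whenever $x_j$ tends to a continuity point $x$ of $\psi$. For large $j$ and $x\le n_j$, the argument of $f_j$ above lies between $tx/2$ and $2tx$. Consequently, (L) gives $\psi_j(x)\ge-K(1+x^{1/4})$ for $x\le p_0n_j$, and (U) gives $\psi_j(x)\le K(1+x^{-\theta})$ for all $x$.

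\begin{prop}\label{p:lower}
Under \eqref{resc} and {\rm(L)}, for every $t>0$,
\[
   \liminf_j\frac{A_{n_j}-b_j}{a_j}\ge\Phi(f(t\,\cdot)).
\]
\end{prop}

\begin{proof}
Write $n=n_j$. Fix $\delta\in(0,1)$ and $H,N>0$. Put $\psi^H=\min(\psi,H)$, define $\psi_j^H$ likewise, and let $r=\psi^H(N)$. By bounded convergence, the functions
\[
   \varphi_j(x):=\Big(\psi_j^H\Big(\frac x{1-\delta}\Big)-r\Big)^+\one\{x<(1-\delta)N\}
\]
tend in $L^1$ to $\varphi(x):=(\psi^H(\frac x{1-\delta})-r)^+$.

Take an optimal permutation for the weights $\varphi_j(n\zeta_e)$. Obtain $\mathfrak m$ from it by deleting the cells of weight zero and those in the first $k_0$ rows. This loses weight at most $k_0(H-r)$. With $b=b_j+ra_j$, we have $X'_e-b\ge a_j\varphi_j(n\zeta_e)$ on $\mathfrak m$. Proposition \ref{p:complete} with $x_0=p_0$ and the first part of (L) give
\[
   V_n(\psi_j)\ge r+V_n(\varphi_j)-\frac1n\sum_{k=1}^n\E\Big[\Big(r-\psi_j\Big(\frac{n\xi}{\delta k}\Big)\Big)^+;\ \frac{\xi}{\delta k}\le p_0\Big]-o(1).
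\]
Write the normalized sum as an integral over $s\in(0,1)$, with $k=\lceil sn\rceil$. The variable under the expectation is at most $|r|+K(1+(\xi/(\delta s))^{1/4})$, which is integrable in $(\xi,s)$. By dominated convergence and Proposition \ref{p:core},
\[
   \liminf_jV_{n_j}(\psi_j)\ge r+\Phi(\varphi)-\int_0^1\E\Big(r-\psi\Big(\frac{\xi}{\delta s}\Big)\Big)^+ds.
\]
Here $r+\Phi(\varphi)\ge\Phi(\psi^H(\frac{\cdot}{1-\delta}))$. The function $(r-\psi)^+$ vanishes on $(0,N]$ and is at most $(H-\psi)^+$, so the integral tends to zero as $N\to\infty$. Next let $\delta\to0$, using \eqref{cont}, to get the lower bound $\Phi(\psi^H)$. Finally, $\Phi(\psi^H)\nearrow\Phi(\psi)$ as $H\to\infty$, by monotone convergence.
\end{proof}

\subsection{Upper bound}

\begin{prop}\label{p:upper}
Let $n_j\to\infty$, and let $\chi_j$ be nonincreasing real functions converging almost everywhere to $\chi\in\FF_0$. If $\chi_j(x)\le K(1+x^{-\theta})$ for some $\theta\in(0,1)$, then $\limsup_jV_{n_j}(\chi_j)\le\Phi(\chi)$.
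\end{prop}

\begin{proof}
Let $N$ be a point of convergence. We have $\chi_j\le\chi_j(N)+(\chi_j-\chi_j(N))^+$. The last term vanishes outside $(0,N)$ and tends to $(\chi-\chi(N))^+$ in $L^1$. By Proposition \ref{p:core},
\[
   \limsup_jV_{n_j}(\chi_j)\le\Phi\big(\max(\chi,\chi(N))\big).
\]
By \eqref{cont}, the right-hand side tends to $\Phi(\chi)$ as $N\to\infty$.
\end{proof}

Taking $\chi_j=\psi_j$ and combining the two bounds, we find that \eqref{resc}, (L) and (U) imply
\begin{equation}\label{transfer}
   \frac{A_{n_j}-b_j}{a_j}\to\Phi(f(t\,\cdot))\qquad\textrm{for every }t>0.
\end{equation}

\section{Relations between $\E\MM_n$ and the quantiles}\label{s:quantile}

\subsection{The main term}

We need the order of magnitude of $A_n$ for a general distribution.

\begin{prop}\label{p:order}
Let $g(0+)=\infty$. There is $c>0$ such that, for large $n$,
\begin{equation}\label{order}
   c\,nI(1/n)\le A_n\le\E M_n\le nI(1/n).
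\end{equation}
If $I$ is slowly varying at zero, then $A_n\sim nI(1/n)$.
\end{prop}

\begin{proof}
Bounding each row by its maximum, we get
\[
   A_n\le\E M_n\le g(1/n)+n\,\E(X-g(1/n))^+=nI(1/n).
\]
For the lower bound, call a cell $e$ large if $\zeta_e/(1-\delta)\le-\log(1-\delta/n)$. This has probability at most $\delta/n$. For large $n$, every large cell has $X'_e>0$. Since the density of $\zeta_e/(1-\delta)$ is at least $(1-\delta)e^{-x}$, we have $\E[X'_e;\,e\textrm{ is large}]\ge(1-\delta)I(\delta/n)$.

Let $\mathfrak m$ consist of the large cells outside the first $k_0$ rows which share no row or column with another large cell. Apply Proposition \ref{p:complete} with $b=0$ and $x_0$ such that $h(x_0)>0$. It gives
\[
   \E\MM_n\ge n(n-k_0)(1-\delta/n)^{2n-2}(1-\delta)\,I(\delta/n)-K.
\]
Here $n^2I(\delta/n)\to\infty$, and $I(\delta/n)\ge\delta I(1/n)$ by concavity. Taking $\delta=1/2$ proves \eqref{order}. If $I$ is slowly varying, let $n\to\infty$ and then $\delta\to0$.
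\end{proof}

When $g(0+)=\infty$, define $\sigma(p):=pg(p)/I(p)$. For small $p$ we have $0<\sigma(p)\le1$, the function $\sigma(p)/p$ is nonincreasing, and
\begin{equation}\label{sigma}
   \log\frac{I(p)}{I(xp)}=\int_{xp}^p\sigma(s)\,\frac{ds}s\quad(x\le1),\qquad\frac{\sigma(p)}2\le1-\frac{I(p/2)}{I(p)}.
\end{equation}
In particular, $I$ is slowly varying if and only if $\sigma(p)\to0$ as $p\to0$.
\medskip

\begin{proof}[ of Theorem \ref{t:first}]
b) By \eqref{order}, $c\le Q_n\,\sigma(1/n)\le1$ for large $n$. For $\frac1{n+1}\le p\le\frac1n$, monotonicity of $\sigma(p)/p$ gives
\begin{equation}\label{interp}
   \tfrac12\,\sigma(\tfrac1n)\le\sigma(p)\le2\,\sigma(\tfrac1{n+1}).
\end{equation}
So $Q_n\to\infty$ is equivalent to $\sigma(p)\to0$, that is, to slow variation of $I$. The asymptotics of $\E\MM_n$ is given by Proposition \ref{p:order}.

In the rest of the proof we take $a_j=g(p_j)$ and $b_j=0$. Condition (L) then holds for every sequence $p_j\to0$, with any $p_0$ such that $g(p_0)>0$. Every limit $f$ in \eqref{resc} is nonnegative and has $f(1)=1$.

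c) Let $p_j\to0$ and pass to a subsequence satisfying \eqref{resc}. Since $A_n\le(1+o(1))g(1/n)$, Proposition \ref{p:lower} and \eqref{gconv} give $\Phi(f(t\,\cdot))\le f(t)$ at every continuity point of $f$. By Proposition \ref{p:liouville}, $f\equiv1$. As the sequence was arbitrary, $g$ is slowly varying.

a) Let $g$ be regularly varying with index $-\rho$. For $p_j=1/j$, \eqref{resc} holds with $f(x)=x^{-\rho}$, and (U) holds with any $\theta\in(\rho,1)$ by Potter's bounds \cite[Theorem 1.5.6]{BGT}. Then \eqref{transfer} with $t=1$ gives $Q_n\to C(\rho)$.

Conversely, let $Q_n\to C(\rho)$. By \eqref{order} and \eqref{interp}, there is $\theta\in(0,1)$ such that $\sigma(p)\ge1-\theta$ for small $p$. For such $p$ and $x\le1$, \eqref{sigma} gives
\[
   g(xp)\le\frac{I(xp)}{xp}\le x^{-\theta}\,\frac{I(p)}p\le\frac{x^{-\theta}}{1-\theta}\,g(p).
\]
So (U) holds for every sequence $p_j\to0$.

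Fix $u\in(0,1)$, and let $\lambda$ be either the upper or the lower limit of $g(up)/g(p)$ as $p\to0$. Choose $p_j\to0$ along which the ratio tends to $\lambda$ and \eqref{resc} holds. By \eqref{transfer} and \eqref{gconv},
\[
   \Phi(f(t\,\cdot))=C(\rho)f(t)
\]
at every continuity point of $f$. The left-hand side is continuous in $t$, and it is positive by \eqref{strict}. Since $f$ is monotone, it follows that $f$ is continuous and positive, and that the identity holds for all $t$. For every $x>0$, the number
\[
   \frac{f(ux)}{f(x)}=\lim_j\frac{g(uxp_j)}{g(xp_j)}
\]
lies between the lower and upper limits of $g(up)/g(p)$, and it equals $\lambda$ at $x=1$. Proposition \ref{p:slide}a) and injectivity of $C$ give $\lambda=u^{-\rho}$. Hence $g(up)/g(p)\to u^{-\rho}$ for every $u\in(0,1)$, which is the required regular variation.
\end{proof}

\subsection{The second term}

Let $\ell$ be as in Theorem \ref{t:second}. By Potter's bounds, there is $p_0=2^{-k_1}$, $k_1\ge2$, such that
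\begin{equation}\label{potter}
   \ell(xp)\le2\max(x,1/x)^\eta\,\ell(p)\qquad\textrm{for }p,\,xp\le p_0.
\end{equation}
Put $D_k:=g(2^{-k})-g(2^{1-k})\ge0$. We first show that an upper bound on $A_n-g(1/n)$ controls these increments.

\begin{prop}\label{p:incr}
If $A_n-g(1/n)\le K\ell(1/n)$ for large $n$, then $D_k=O(\ell(2^{-k}))$.
\end{prop}

\begin{proof}
Otherwise there are integers $m_j\to\infty$ such that
\[
   \frac{D_{m_j}}{\ell(2^{-m_j})}=\max_{k_1\le k\le m_j}\frac{D_k}{\ell(2^{-k})}\to\infty.
\]
Take $p_j=2^{-m_j}$, $a_j=D_{m_j}$, $b_j=g(p_j)$, and pass to a subsequence satisfying \eqref{resc}. By \eqref{potter}, $D_k\le2\cdot2^{\eta(m_j-k)}a_j$ for $k_1\le k\le m_j$. Summing these bounds, and using $f_j\ge0$ on $(0,1]$, we get
\[
   f_j(x)\ge-Kx^\eta\qquad\textrm{for }0<x\le p_0/p_j.
\]
In particular, $|b_j|\le|g(p_0)|+Kp_j^{-\eta}a_j$. Also $p_j/a_j=o(p_j/\ell(p_j))\to0$. Thus (L) holds.

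For fixed $t$ we have $\ell(1/n_j)=o(a_j)$. So the hypothesis, Proposition \ref{p:lower} and \eqref{gconv} give $\Phi(f(t\,\cdot))\le f(t)$ at all continuity points of $f$. By Proposition \ref{p:liouville}, $f$ is constant. This contradicts $f(1)=0$ and $f(2)=-1$.
\end{proof}

\begin{proof}[ of Theorem \ref{t:second}]
Each of \eqref{second} and \eqref{Pi} implies $D_k=O(\ell(2^{-k}))$, the former by Proposition \ref{p:incr} and the latter directly. Summing over dyadic intervals with the help of \eqref{potter}, we obtain in both cases
\[
   |g(xp)-g(p)|\le K\max(x,1/x)^{1/4}\,\ell(p)\qquad\textrm{for }p,\,xp\le p_0.
\]
In particular, $|g(p)|\le|g(p_0)|+Kp^{-1/4}\ell(p)$. Hence (L) and (U) hold for every sequence $p_j\to0$, with $a_j=\ell(p_j)$ and $b_j=g(p_j)$.

If \eqref{Pi} holds, apply \eqref{transfer} with $p_j=1/j$, $t=1$ and $f(x)=-\log x$. Since $\Phi(f)=\kappa$, we get \eqref{second}.

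Conversely, assume \eqref{second}. Fix $u\in(0,1)$, and let $\lambda$ be either the upper or the lower limit of $(g(up)-g(p))/\ell(p)$ as $p\to0$. Choose $p_j\to0$ along which this ratio tends to $\lambda$ and \eqref{resc} holds. By the uniform convergence theorem for slowly varying functions, $\ell(1/n_j)\sim\ell(p_j)$. So \eqref{transfer} and \eqref{gconv} give
\[
   \Phi(f(t\,\cdot))=f(t)+\kappa
\]
at every continuity point of $f$. As before, $f$ is therefore continuous and the identity holds everywhere. The number
\[
   f(ux)-f(x)=\lim_j\frac{g(uxp_j)-g(xp_j)}{\ell(xp_j)}
\]
lies between the lower and upper limits under consideration, and equals $\lambda$ at $x=1$. Proposition \ref{p:slide}b) gives $\lambda=-\log u$. This proves \eqref{Pi} for $x<1$. The case $x>1$ follows from it by slow variation of $\ell$.
\end{proof}

\section{Comparison of $\MM_n$ with the row maxima}\label{s:rows}

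\begin{proof}[ of Theorem \ref{t:rows}]
Put $T(p)=I(p)/p$. This function is nonincreasing and tends to infinity at zero. If $I$ is slowly varying, then $A_n\sim T(1/n)$ by Proposition \ref{p:order}. If $g$ is slowly varying, then $A_n\sim g(1/n)\sim T(1/n)$ by Theorem \ref{t:first} and Karamata's theorem. In both cases \eqref{order} gives $A_n\sim\E M_n$.

Conversely, let $A_n\sim\E M_n$, so that $\E M_n-A_n=o(T(1/n))$. We claim that
\begin{equation}\label{flat}
   g(p/2)-g(p)=o(T(p)),\qquad\textrm{as }p\to0.
\end{equation}
Take any $p_j\to0$, put $a_j=T(p_j)$, $b_j=0$, $t=1$, and pass to a subsequence satisfying \eqref{resc}. The limit obeys $0\le f(x)\le\max(1,1/x)$. It suffices to show that $f$ is constant.

Write $n=n_j$ and fix $H>0$. We have $\E M_n/a_j=\E\psi_j(\xi)$. Decompose $\psi_j=\psi_j^H+(\psi_j-H)^+$ and bound the contribution of the second summand by the row maxima. This gives $V_n(\psi_j)\le V_n(\psi_j^H)+\E(\psi_j(\xi)-H)^+$, whence
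\[
   \E\psi_j^H(\xi)-V_n(\psi_j^H)\le\frac{\E M_n-A_n}{a_j}\to0.
\]
Since $\E[\psi_j(\xi)^-]=\E[M_n^-]/a_j\to0$, bounded convergence gives $\E\psi_j^H(\xi)\to\E f^H(\xi)$, where $f^H=\min(f,H)$. Proposition \ref{p:upper} now shows that $\E f^H(\xi)\le\Phi(f^H)$.

On the other hand, $f^H(x)=f^H(\infty)+\mu(x,\infty)$ almost everywhere, for a finite measure $\mu$ on $(0,\infty)$. By \eqref{gap},
\begin{eqnarray*}
   \Phi(f^H)&=&f^H(\infty)+\sup_{Z\in\ZZ}\int\E\min(Z,y)\,\mu(dy)\\
   &\le&\E f^H(\xi)-c_1\int y^2e^{-2y}\mu(dy).
\end{eqnarray*}
Thus $\mu=0$. As $H$ is arbitrary, $f$ is constant, and \eqref{flat} follows.

By \eqref{flat} and monotonicity of $g$, we have $I(p/2)=I(p)\,(1-\sigma(p)/2+o(1))$. Consequently,
\begin{equation}\label{dyn}
   \sigma(p/2)=\frac{\sigma(p)}{2-\sigma(p)}+o(1),\qquad\textrm{as }p\to0.
\end{equation}
If $\sigma(p)\to1$, then \eqref{flat} means that $g(p/2)\sim g(p)$, and the monotone function $g$ is slowly varying. Otherwise there is $s\in(0,1)$ such that $\sigma(p)\le s$ for arbitrarily small $p$. On $[0,s]$ we have $y/(2-y)\le y/(2-s)$, and $1/(2-s)<1$. Starting from a sufficiently small such $p$, we see from \eqref{dyn} that $\sigma(2^{-k}p)$ stays in $[0,s]$ and tends to zero as $k\to\infty$. On $[2^{-k}p,2^{1-k}p]$ we have $\sigma\le2\sigma(2^{-k}p)$. Hence $\sigma$ tends to zero at zero, and $I$ is slowly varying.
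\end{proof}

\section{Examples}

The first three rows of the table follow from Theorem \ref{t:second} and the standard expansions of the quantiles. The last two follow from Theorem \ref{t:first}.

\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|}
\hline
Distribution $\PP$ & $\E\MM_n/n$\\
\hline
$\mathcal N(0,1)$ & $\sqrt{2\log n}-\frac{\log\log n+\log(4\pi)+2-4\gamma+o(1)}{2\sqrt{2\log n}}$\\
$\mathrm{Exp}(1)$, $\mathrm{Gumbel}(0,1)$ & $\log n+2\gamma-1+o(1)$\\
$\mathrm{Laplace}(0,1)$ & $\log(n/2)+2\gamma-1+o(1)$\\
$\P(X>r)=r^{-\alpha}$, $r\ge1$, $\alpha>1$ & $C(1/\alpha)\,n^{1/\alpha}\,(1+o(1))$\\
$X\ge0$, $\P(X>r)\sim\frac1{r\log^2r}$ & $\frac n{\log n}\,(1+o(1))$\\
\hline
\end{tabular}
\end{center}

By Theorem \ref{t:rows}, the Pareto laws are the only ones in the table for which $\E\MM_n$ is not equivalent to $n\,\E M_n$. We have no closed form for their constants; for $\alpha=2$, \eqref{Cbounds} gives $\pi/2\le C(1/2)\le\sqrt\pi$. The Poisson and geometric laws satisfy \eqref{LT} but lie outside the Gumbel domain of attraction. By Theorem \ref{t:second}, they admit no expansion of the form \eqref{second}.

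\end{document}
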